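\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1}~}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\Solve}{\mathrm{Solve}}
\newcommand{\mM}{\mathcal M}
\newcommand{\mL}{\mathcal L}
\newcommand{\mH}{\mathcal H}
\newcommand{\mI}{\mathcal I}
\newcommand{\mU}{\mathcal U}
\newcommand{\mV}{\mathcal V}
\newcommand{\mX}{\mathcal X}
\newcommand{\mZ}{\mathcal Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title{Causal Abstractions of Factor Models by the Rolling Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a factor structural causal model, observed variables act on each other only through latent factors. Saulus, Lacoste-Julien and Sridhar proved that the induced model on the factors is a causal abstraction of the induced model on the variables. Their proof uses an induction over the graph and two lemmas on the ordering of interventions. We observe that the two models are the same two maps composed in opposite orders. Our contributions are the following: (1) we prove their abstraction theorem, at full strength, by applying one map to both sides of one equation, (2) we obtain their approximate abstraction theorem from the same maps by a telescoping sum, and (3) we give direct proofs of the two identifiability theorems in their main text.
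\end{abstract}

\section{Introduction}

A coarse model of a system is useful for causal reasoning if it predicts what happens when the fine-grained system is manipulated. Exact and uniform transformations make this precise: intervening and then summarizing must give the same distribution as performing the corresponding intervention on the summary \citep{rubenstein,beckers}.

\citet{saulus} show that low-rank causal structure supplies such a summary. They start from a model in which observed variables and latent factors alternate along every directed path. Eliminating the factors gives a low-level model $\mL$, and eliminating the variables gives a high-level model $\mH$. Their main result, Theorem~1, says that $\mH$ is a uniform transformation of $\mL$. Their Theorems~2 and~3 identify the factors, and their Theorem~4 controls the error of a learned abstraction.

This paper gives a simpler proof of the main result. Let $\tau$ compute the factors from the variables, and let $g$ compute the variables from the factors, under a fixed intervention and fixed noise. The low-level equations read $x=g(\tau(x))$, and the high-level equations read $z=\tau(g(z))$. Applying $\tau$ to the first shows that $\tau(x)$ solves the second. The condition on the ordering of interventions becomes an inclusion of sets. We also prove the three companion theorems, keeping the original numbering. None of our proofs invokes a lemma of \citet{saulus} or any other cited result.

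\section{Related work}

The construction and the four theorems are due to \citet{saulus}, who build on the factor graphs of \citet{lopez}. Theirs is the only earlier proof of Theorem~\ref{th:main} that we know. It checks the partial order axioms for a relation on high-level interventions, and then checks that the intervention map preserves this relation. After noting that acyclic models have unique solutions, it compares the two solutions factor by factor, by induction. We show that uniqueness already suffices, so the induction can be dropped, and we need neither order lemma.

The identity we use is classical in the semantics of recursion, where it is called the \emph{rolling rule} \citep{mpc} or the \emph{composition identity} \citep{bloom}. Deriving it from uniqueness of fixed points is also standard; see \citet{milius}. Our contribution is to recognize the abstraction theorem as an instance of it.

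In causality, the closest idea is that of \citet[Definition~10]{massidda}, whose notion of soft abstraction requires, among other conditions, that the state map intertwine the mechanisms of the two levels. For factor models, this intertwining turns out to be associativity: $\tau\circ(g\circ\tau)=(\tau\circ g)\circ\tau$. One could also view $\mL$ and $\mH$ as two marginalizations of a joint model, in the sense of \citet{bongers}, and compare each of them with that model after every intervention. We compare the two levels directly and need no theory of marginalization.

On the graphical side, \citet{desantis} prove that a Boolean matrix of rank $m$ containing an $m\times m$ permutation submatrix has a unique rank factorization. Anchors provide such a submatrix, as \citet{saulus} observe when computing the rank. The form of Theorem~\ref{th:graph} given below is therefore a consequence of known work. \citet{desantis} rely on two theorems about invertible Boolean matrices, while \citet{saulus} characterize the minimal rows and columns. Our proof uses neither. It is the familiar ``isolated ones'' (or fooling set) count, carried one step further.

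\section{Background notions}

We first recall structural causal models \citep{pearl}, and then the notion of abstraction to be established.

\begin{definition}[Structural causal model]
A structural causal model (SCM) $\mM$ has a finite set $\mV$ of variables, a space $\Val_\mU$ of \emph{contexts}, and for each $V\in\mV$ a set of parents $\Pa_V\subseteq\mV$ and a measurable \emph{mechanism} $F_V:\Val_{\Pa_V}\times\Val_\mU\to\Val_V$. The value space of a set of variables is the product of their value spaces. The causal graph joins each parent of $V$ to $V$, and $\Ch_V$ denotes the children of $V$.
\end{definition}

An \emph{intervention} $i$ replaces the mechanisms of some variables, called its \emph{support}, by new functions of the same arguments. The resulting model is $\mM^i$. The intervention is \emph{hard} if the new functions are constants. A \emph{parametric} intervention may build them from the old mechanisms.

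Given a context $u$, a \emph{solution} is an assignment in which each variable equals the output of its mechanism. If the graph is acyclic there is exactly one solution, since each equation, read in topological order, determines its variable from the earlier ones. We write it $\Solve(\mM^i;u)$.

\begin{definition}[Uniform transformation]\label{def:uniform}
Let $\mL$ and $\mH$ be SCMs with partially ordered sets of interventions $\mI_L$ and $\mI_H$. Let $\tau$ be a partial surjection from low-level to high-level states, and let $\omega:\mI_L\to\mI_H$ be surjective and order preserving. Then $\mH$ is a \emph{uniform $(\tau-\omega)$-transformation} of $\mL$ if, for every distribution of the low-level context $u_L$, there is a distribution of the high-level context $u_H$ such that
\[
\tau\bigl(\Solve(\mL^i;u_L)\bigr)\quad\text{and}\quad\Solve(\mH^{\omega(i)};u_H)
\]
have the same law for every $i\in\mI_L$.
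\end{definition}

\section{Towards a fixed-point view of factor models}

We now describe the models of \citet{saulus}.

\begin{definition}[Factor SCM]
An \emph{f-SCM} is an SCM on $n$ \emph{variables} $\mX$ and $m$ \emph{factors} $\mZ$, whose graph $G$ (the \emph{f-DAG}) is acyclic and bipartite between $\mX$ and $\mZ$. The factor mechanisms $F_Z$ do not depend on the context.
\end{definition}

From here on, $\Pa$ and $\Ch$ refer to $G$. The \emph{collapsed models} $\mL$ on $\mX$ and $\mH$ on $\mZ$ keep the contexts of the f-SCM and have mechanisms
\begin{align*}
F^L_X(x,u)&=F_X\bigl((F_Z(x_{\Pa_Z}))_{Z\in\Pa_X},\,u\bigr),\\
F^H_Z(z,u)&=F_Z\bigl((F_X(z_{\Pa_X},u))_{X\in\Pa_Z}\bigr).
\end{align*}
Their edges come from paths of length two in $G$, so both models are acyclic.

\parhead{Key idea.} Collect all the $F_Z$ into one map and all the $F_X$ into another. The two formulas above are the coordinates of the two ways of composing these maps. A hard intervention on the variables changes only the second map, so this description remains valid after intervening.

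\section{Theoretical results}

We treat in turn (i) the abstraction theorem, (ii) identifiability of the graph, (iii) identifiability of the mechanisms, and (iv) learned abstractions. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{The factors form a causal abstraction}

\parhead{Intervention sets.} Let $\mI_L$ be any set of hard interventions on $\mX$. We write $i\in\mI_L$ as the set of pairs $(X,c)$ such that $i$ sets $X$ to $c$. The usual order on hard interventions is then inclusion. Let $F^i_X$ be the constant $c$ if $(X,c)\in i$, and let $F^i_X=F_X$ outside the support of $i$.

\parhead{State map.} Define $\tau:\Val_\mX\to\Val_\mZ$ by
\[
\tau(x)_Z=F_Z(x_{\Pa_Z}).
\]
As in the original theorem, the surjectivity in Definition~\ref{def:uniform} is understood after restricting $\tau$ to the solutions of $\mL$ under $\mI_L$, and its codomain to their image.

\parhead{Intervention map.} The parametric intervention $\omega(i)$ is supported on the factors that have a parent in the support of $i$. It replaces the mechanism $F^H_Z$ of each such factor by
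\begin{equation}\label{eq:replace}
(z,u)\mapsto F_Z\bigl((F^i_X(z_{\Pa_X},u))_{X\in\Pa_Z}\bigr).
\end{equation}
The admissible high-level interventions are $\mI_H=\omega(\mI_L)$.

\citet[Appendix~B.1]{saulus} specify such an intervention by the factors it affects, the parents it overwrites inside each of them, and the constants it writes. One intervention precedes another if the second makes all the substitutions of the first. We list the same data as a set of triples:
\begin{equation}\label{eq:triples}
\omega(i)=\{(Z,X,c):\ (X,c)\in i,\ X\in\Pa_Z\}.
\end{equation}
The support is the set of first coordinates, and their order is exactly inclusion.

\begin{theorem}[Uniform transformation]\label{th:main}
For every f-SCM and every $\mI_L$, the model $\mH$ is a uniform $(\tau-\omega)$-transformation of $\mL$. Moreover, for all $i\in\mI_L$ and all contexts $u$,
\begin{equation}\label{eq:commute}
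\tau\bigl(\Solve(\mL^i;u)\bigr)=\Solve(\mH^{\omega(i)};u).
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:main}, is the implication
\[
x=g(\tau(x))\quad\Longrightarrow\quad\tau(x)=\tau\bigl(g(\tau(x))\bigr),
\]
where $g$ collects the mechanisms $F^i_X(\cdot,u)$. Since it does not traverse the graph, it also applies to uniquely solvable models with cycles (Appendix~\ref{app:discussion}).

\subsection{Identifiability of the factor graph}

Let $Q,R\in\{0,1\}^{n\times m}$ have as $k$-th columns the indicators of $\Pa_{Z_k}$ and $\Ch_{Z_k}$. The adjacency matrix of $\mL$ is the Boolean product $A=Q\diamond R^\top$, with entries $A_{pq}=\bigvee_k(Q_{pk}\wedge R_{qk})$.

\begin{definition}[Anchors]
A variable $X$ is an \emph{in-anchor} of $Z$ when $\Ch_X=\{Z\}$, and an \emph{out-anchor} of $Z$ when $\Pa_X=\{Z\}$.
\end{definition}

\begin{theorem}[Identifiability of $(Q,R)$]\label{th:graph}
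Suppose that every factor has an in-anchor and an out-anchor. Then any Boolean factorization $A=\widetilde Q\diamond\widetilde R^\top$ with at most $m$ columns has exactly $m$, and equals $(Q,R)$ up to a simultaneous permutation of the columns.
\end{theorem}

The competing factorization is not assumed to have anchors. Each factor is a rectangle of ones in $A$, and its two anchors select a row and a column that no other factor meets. A competing rectangle through their intersection lies inside the true one, and is then forced to fill it.

\subsection{Identifiability of the factor values}

Two f-SCMs are \emph{$\mX$-equivalent} if their collapsed mechanisms $F^L_X$ coincide. For the next result, \citet{saulus} assume faithfulness. Like them, we use only the following consequence of it: every out-anchor $X$ is \emph{active}, meaning that $F^L_X(\cdot,u)$ is nonconstant for some $u$.

\begin{theorem}[Linear parent identifiability]\label{th:linear}
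Consider two $\mX$-equivalent f-SCMs on the same f-DAG, in which all variables and factors have value space $\R$ and every factor has an active out-anchor. Suppose that their factor mechanisms $F_Z$ and $\widetilde F_Z$ are affine and nonconstant. Then, for each $Z$, exactly one bijection $\rho_Z:\R\to\R$ satisfies $\widetilde F_Z=\rho_Z^{-1}\circ F_Z$, and this bijection is affine.
\end{theorem}

Here our proof is only a condensed form of the original, phrased in terms of translations.

\subsection{Link with the learning objective}

Now let $\mL$ be the true model, and consider a learned real-valued f-SCM with $m$ factors and the same variables and contexts. We mark its objects with hats. We follow the conventions of the original proof: the learned graph is fixed, errors are squared Euclidean distances, and the likelihood is Gaussian around the learned prediction.

Draw a hard intervention $i$ and a context $u$ at random, and put
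\[
x=\Solve(\mL^i;u),\qquad \hat g_{i,u}(z)_X=\hat F^i_X(z_{\Pa_X},u),\qquad \hat x=\hat g_{i,u}(\hat\tau(x)),
\]
where parents are taken in the learned graph. The abstraction error and the expected log-likelihood are
\[
\hat\Delta=\E\bigl\|\hat\tau(x)-\Solve(\hat\mH^{\hat\omega(i)};u)\bigr\|^2,
\qquad
S=-\E\sum_X\frac{(x_X-\hat x_X)^2}{2\sigma_X^2}-C_0,
\]
with $C_0=\E\sum_X\frac12\log(2\pi\sigma_X^2)$. Both sums run over the variables outside the support of $i$.

If the learned mechanisms are Lipschitz, uniformly in $u$, then $\hat\tau$ has a Lipschitz constant $\lambda$. The maps $\hat g_{i,u}$ have a common Lipschitz constant $\mu$, because replacing output coordinates by constants cannot increase distances.

\begin{theorem}[Approximate transformation bound]\label{th:approx}
If the learned mechanisms are Lipschitz in this sense, then
\[
\hat\Delta\le 2\sigma_{\max}^2K^2\,(-S-C_0),
\qquad\text{where } K=\lambda\sum_{k=0}^{m-1}(\lambda\mu)^k\text{ and }\sigma_{\max}=\max_X\sigma_X.
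\]
\end{theorem}

This is a bound affine in $S$, as the original theorem asserts. The original proof propagates errors through a matrix inequality and expresses its constant with node-wise Lipschitz constants. We iterate $\hat\tau\circ\hat g_{i,u}$ and add up the lengths of the steps.

\section{Discussion and future work}

The abstraction theorem for factor models rests on one structural fact: the two levels compose the same maps in opposite orders. Acyclicity serves only to make solutions unique. Its remaining role, in Theorem~\ref{th:approx}, is to stop an iteration after $m$ steps.

Like the original, Theorem~\ref{th:main} allows high-level interventions that act inside a mechanism. A natural next question is which learned factor models allow a useful family of these interventions to be expressed as hard interventions on the factors.

\appendix

\section{Proofs of the theoretical results}\label{app:proofs}

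\subsection{Proof of Theorem \ref{th:main}}\label{app:main}

\begin{proof}
Fix $i$ and $u$, and define $g:\Val_\mZ\to\Val_\mX$ by $g(z)_X=F^i_X(z_{\Pa_X},u)$. The two intervened models are the equations
\[
\mL^i:\ \ x=g(\tau(x)),\qquad\qquad \mH^{\omega(i)}:\ \ z=\tau(g(z)).
\]
Indeed, $g(\tau(x))_X$ is $c$ if $(X,c)\in i$, and is $F^L_X(x,u)$ outside the support of $i$. Likewise, $\tau(g(z))_Z$ is the expression~\eqref{eq:replace}, which equals $F^H_Z(z,u)$ outside the support of $\omega(i)$.

Let $x$ solve the first equation. Applying $\tau$ gives $\tau(x)=\tau(g(\tau(x)))$, so $\tau(x)$ is the unique solution of the second. This is~\eqref{eq:commute}. Using the same context distribution at both levels therefore gives equal laws for every $i$.

Finally, $\tau$ and $\omega$ are surjective by the choice of their codomains, and $i\subseteq j$ implies $\omega(i)\subseteq\omega(j)$ by~\eqref{eq:triples}.
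\end{proof}

\subsection{Discussion of the hypotheses}\label{app:discussion}

The following remarks are not used in any proof.

\parhead{Cycles.} Allow $G$ to have cycles, and assume instead that each $\mL^i$ has a unique solution $x$ in each context, depending measurably on $u$. As above, $\tau(x)$ solves $\mH^{\omega(i)}$. If $z$ is any solution of $\mH^{\omega(i)}$, applying $g$ to $z=\tau(g(z))$ shows that $g(z)$ solves $\mL^i$. Hence $g(z)=x$ and $z=\tau(x)$. So Theorem~\ref{th:main} holds in this setting too.

\parhead{The two conventions.} We kept two conventions from \citet{saulus}, and the theorem would be false without either. First, the codomain of $\tau$ must be restricted: if two real factors copy the same variable, then $\tau$ reaches only the diagonal of $\R^2$.

Second, a high-level intervention must record its substitutions, and not just its support and the resulting functions. To see this, we adapt an example of \citet[Section~4.5]{rubenstein}. Take $u\in\R$ and
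\[
X_1=u,\qquad X_2=-u,\qquad X_3=u,\qquad Z=X_1+X_2+X_3.
\]
Set $X_3$ to zero, then also $X_2$, then also $X_1$. These three increasing interventions give $Z$ the mechanisms $0$, $u$ and $0$. If the first and third were identified at the high level, antisymmetry would prevent $\omega$ from preserving any partial order.

\subsection{Proof of Theorem \ref{th:graph}}

\begin{proof}
Identify $A$, and each of its rows and columns, with its set of ones. A Boolean factorization expresses $A$ as a union of rectangles, one per factor. The given rectangles are $B_k=\Pa_{Z_k}\times\Ch_{Z_k}$. Let $p_k$ be an in-anchor and $q_k$ an out-anchor of $Z_k$. No $B_\ell$ with $\ell\ne k$ meets row $p_k$ or column $q_k$. Thus row $p_k$ of $A$ is $\Ch_{Z_k}$, and column $q_k$ is $\Pa_{Z_k}$.

For each $k$, choose a rectangle $\widetilde B_k$ of the competing factorization containing $(p_k,q_k)$. Its two sides lie in column $q_k$ and row $p_k$ of $A$, so $\widetilde B_k\subseteq B_k$. Consequently, no $\widetilde B_\ell$ with $\ell\ne k$ meets row $p_k$ or column $q_k$. The $m$ chosen rectangles are therefore distinct, and they exhaust the competing factorization. It follows that $\widetilde B_k$ alone covers row $p_k$ and column $q_k$ of $A$, so its sides are $\Pa_{Z_k}$ and $\Ch_{Z_k}$.
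\end{proof}

\subsection{Proof of Theorem \ref{th:linear}}

\begin{proof}
Write $F_Z(x)=a^\top x+b$ and $\widetilde F_Z(x)=\tilde a^\top x+\tilde b$ on $\R^{\Pa_Z}$, with $a,\tilde a\ne0$. Choose an out-anchor $X$ of $Z$ and a context $u$ for which
\[
\varphi(x):=F_X(F_Z(x),u)=\widetilde F_X(\widetilde F_Z(x),u)
\]
is nonconstant. This function is invariant under translations by the hyperplanes $a^\perp$ and $\tilde a^\perp$, and hence by their sum. Distinct hyperplanes sum to the whole space, so these two coincide. Thus $a=\alpha\tilde a$ with $\alpha\neq0$, and $F_Z=\rho_Z\circ\widetilde F_Z$ for $\rho_Z(t)=\alpha(t-\tilde b)+b$. Since $\widetilde F_Z$ is onto $\R$, this relation determines $\rho_Z$.
\end{proof}

\subsection{Proof of Theorem \ref{th:approx}}

\begin{proof}
Fix $i$ and $u$, and let $T=\hat\tau\circ\hat g_{i,u}$ and $y=\hat\tau(x)$. As in Appendix~\ref{app:main}, the fixed point of $T$ is $z=\Solve(\hat\mH^{\hat\omega(i)};u)$. List the factors in topological order. If a vector agrees with $z$ in its first $k<m$ coordinates, then its image under $T$ agrees with $z$ in the first $k+1$. Hence $T^m(y)=z$.

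The map $T$ is $\lambda\mu$-Lipschitz and $T(y)=\hat\tau(\hat x)$, so
\[
\|y-z\|\le\sum_{k=0}^{m-1}\|T^k(y)-T^{k+1}(y)\|
\le\sum_{k=0}^{m-1}(\lambda\mu)^k\,\|\hat\tau(x)-\hat\tau(\hat x)\|
\le K\|x-\hat x\|.
\]
Square and take expectations. Since $x$ and $\hat x$ agree on the support of $i$,
\[
\hat\Delta\le K^2\,\E\|x-\hat x\|^2\le2\sigma_{\max}^2K^2\,(-S-C_0).\qedhere
\]
\end{proof}

\end{document}
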